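# Overlap graphs of bounded degree: how long must the fragments be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long the strings of a fragment assembly instance must be to produce a prescribed overlap graph with $n$ nodes. The alphabet size $\sigma\ge2$ and the minimum overlap are fixed. For digraphs of maximum total degree 3, we show that the worst-case length is $(3+o(1))\log_\sigma n$. For each fixed $\Delta\ge 2$, every $\Delta$-regular bipartite graph of sufficiently large girth, directed from one side to the other, has optimal length $(2^{\Delta-2}+1+o(1))\log_\sigma n$. For unrestricted alphabets, we show that the largest readability of a bipartite graph of maximum degree $\Delta$ is $(1/4+o(1))2^\Delta$ as $\Delta\to\infty$.

Key words: *Overlap Graphs, Fragment Assembly, Readability, Graph Decomposition.*

## 1 Introduction

Fix integers $\sigma\ge2$ and $k\ge1$. An *overlap* from a string $s$ to a string $t$ is a nonempty suffix of $s$ that is a prefix of $t$. Let $D$ be a loopless digraph with nodes $1,\dots,n$. Strings $s_1,\dots,s_n$ *realize* $D$ if, for all $i\ne j$, the pair $(i,j)$ is an arc exactly when there is an overlap of length at least $k$ from $s_i$ to $s_j$. We write $L_\sigma(D)$ for the least $\ell$ such that $D$ is realized by strings of length at most $\ell$ over $\sigma$ letters.

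The *degree* of a node counts both entering and leaving arcs. A bipartite graph $G=(U,V,E)$ is regarded as a digraph by directing its edges from $U$ to $V$. Implied constants may depend on $\sigma$ and $k$ and, in Sections 2–4, on the maximum degree.

To prove that the Minimum $k$-Contig Problem is $\mathcal{NP}$-hard, Ferreira, de Souza and Wakabayashi [FSW02] realize every bipartite digraph of maximum degree 3 without 2-cycles, for $k=1$. They use strings of length at most 7 over a growing alphabet, and remark that these can be encoded in length $O(\log n)$ over the four DNA letters. We ask for the best constant in that remark. An efficient letter-by-letter encoding gives $(7+o(1))\log_\sigma n$.

The closest later work mainly concerns unrestricted alphabets. A *labelling* of $G=(U,V,E)$ gives each vertex $z$ a string $t_z$ so that, for $u\in U$ and $v\in V$, there is an overlap from $t_u$ to $t_v$ exactly when $uv\in E$. The *readability* $r(G)$, introduced by Chikhi, Medvedev, Milanič and Raskhodnikova [CMMR16], is the least possible maximum length of a label.

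The construction of Braga and Meidanis [BM02] gives $r(G)\le 2^\Delta-1$ for maximum degree $\Delta$ (see [CMMR16, Theorem 3.3]). The published lower bounds that we know of are linear in $\Delta$. The largest readability at a given maximum degree is posed as a question in [C+18].

We prove the following.

* Every digraph of maximum degree 3 has $L_\sigma(D)\le3\log_\sigma n+O(\sqrt{\log n})$. The constant 3 is optimal, already in the class of [FSW02] (Theorem 4.3).
* For fixed $\Delta\ge2$, every $\Delta$-regular bipartite graph of girth at least a constant $g(\Delta)$ has $L_\sigma(G)=(2^{\Delta-2}+1)\log_\sigma n+O(\sqrt{\log n})$ (Theorem 4.1).
* The largest readability at maximum degree $\Delta$ is $(1/4+o(1))2^\Delta$. Every $\Delta$-regular bipartite graph without 4-cycles attains this asymptotically (Theorem 5.2).

Section 2 turns a spanning forest and an order on the remaining edges into strings. Section 3 extracts such a forest from any realization of a graph without 4-cycles. Sections 4 and 5 construct good forests and orders.

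## 2 From forests to strings

The basic operation is that of [BM02]. It is used without a separator for trees in [CMMR16].

**Lemma 2.1** *Take a labelling of $G$ and a non-edge $uv$, with $u\in U$ and $v\in V$. Replacing both $t_u$ and $t_v$ by $t_v\,\#\,t_u$, where $\#$ is a new letter, gives a labelling of $G+uv$.*

*The separator $\#$ can be omitted if $t_u,t_v$ are nonempty and their* junction *occurs in no current label. The junction is the last letter of $t_v$ followed by the first letter of $t_u$.*

**Proof.** The label of $u$ grows to the left and that of $v$ to the right, so old overlaps persist. The edge $uv$ is created. For $v'\ne v$, a new overlap from $t_u$ to $t_{v'}$ would be longer than the old $t_u$. It would contain the separator or the junction, which does not occur in $t_{v'}$. The case $u'\ne u$ is symmetric. □

We call this operation *merging* $uv$. A *plan* for $G$ consists of a spanning forest $F$ and an order on the edges outside $F$. Its *counts* are computed as follows. Start with $\nu(z)=1$ for each non-isolated vertex of $G$, and $\nu(z)=0$ for isolated ones. For each edge $uv\notin F$ in order, replace both $\nu(u)$ and $\nu(v)$ by their sum.

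**Example 2.2:** In the cycle $u_1v_1u_2v_2u_3v_3$, let $F$ omit the edge $u_1v_3$. Give $u_1$ the label X and the other vertices empty labels. Merging along $F$ and then merging $u_1v_3$ gives

$$t_{v_1}=\texttt{aXb},\quad t_{u_2}=\texttt{caXb},\quad t_{v_2}=\texttt{caXbd},\quad t_{u_3}=\texttt{ecaXbd},\quad t_{u_1}=t_{v_3}=\texttt{ecaXbdfaX}.$$

The count of a vertex is the number of X's in its label. The next lemma shows that only these letters are expensive to encode.

The *split graph* of a digraph has vertices $i^+\in U$ and $i^-\in V$ for each node $i$, and an edge $i^+j^-$ for each arc $(i,j)$.

**Lemma 2.3** *Let $D$ have $n$ nodes and bounded degree. Suppose its split graph has a plan whose tree sizes and counts are bounded by a constant. Then $D$ has a realization over $\sigma$ letters with*

$$|s_i|\le \max\{1,\ \nu(i^-)+\nu(i^+)\}\log_\sigma n+O(\sqrt{\log n}),$$

*in which no string is a substring of another.*

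**Proof.** We may assume that $n$ is large. We use *long* letters and *short* letters, and each short letter is either *left* or *right*.

• *Step 1: a large alphabet.* Root each tree of $F$, ignoring isolated vertices of the split graph. Label each root with a private long letter, and leave the other labels empty.

Merge the tree edges outwards from the roots, with short separators. A separator is left if the newly reached vertex is in $V$, and right otherwise. Then merge the other edges in the order of the plan, with right separators. The label $t_z$ now has $\nu(z)$ long letters and $O(1)$ letters in all.

Put $s_i=t_{i^-}\,c_i\,t_{i^+}$, where $c_i$ is a private short letter, left if $t_{i^-}$ is empty and right otherwise. An isolated node receives a private long letter instead. Because of the private letters, no string contains another, and for $i\ne j$ there is an overlap from $s_i$ to $s_j$ exactly when $(i,j)$ is an arc. By induction over the merges:

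($*$) Every nonempty label, and every $s_i$, has a long letter, only left letters before its first long letter, and only right letters after its last one.

• *Step 2: few short letters.* A merge outside $F$ carries letters across one edge and strictly increases the counts at both ends. So every letter stays within bounded distance of where it was created, and occurs in $O(1)$ strings.

Say that two short letters conflict if they occur in one string, or in two strings that share a long letter. The conflict graph has bounded degree. Colour it properly with $O(1)$ colours, and replace each short letter by its colour together with its kind, left or right.

By ($*$), every overlap between the new strings contains a long letter. The replacement is therefore injective on the letters of the two strings involved, so the overlap existed before. The same argument applies to substrings.

• *Step 3: encoding.* We use a synchronizing prefix, as in [G60]. Let $m=\lceil\sqrt{\log n}\,\rceil$. Name each long letter by the digit 1 followed by $\lceil\log_\sigma 2n\rceil$ digits in base $\sigma$. Name each short letter by 0 followed by a fixed number of digits. To form a codeword, insert a 1 after every $m-1$ digits of the name and at its end, and put $0^m1$ in front.

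This code is prefix-free. In a concatenation of codewords, $0^m$ occurs only at the start of a codeword. An overlap of encoded strings ends in 1, hence begins with $0^m$, and is therefore the encoding of an overlap. In particular, its length exceeds $m\ge k$. Substrings are aligned for the same reason.

Long codewords have length $\log_\sigma n+O(m)$, and short ones have length $O(m)$. □

## 3 Lower bounds

In this section $G=(U,V,E)$ is $\Delta$-regular with $\Delta\ge2$, has $n$ vertices and has no 4-cycle. We are given strings $t_z$ of length at most $\ell$ such that $uv\in E$ exactly when there is an overlap of length at least $k$ from $t_u$ to $t_v$. This covers realizations and, with $k=1$, labellings.

Let $Z_e$ be the shortest such overlap for the edge $e$, and put $w(e)=|Z_e|-k+1\ge1$. For $k=1$, the next lemma is the $P_4$-rule of [CMMR16].

**Lemma 3.1** *If $f,e,f'$ are consecutive edges of a path and $w(f),w(f')\le w(e)$, then $w(e)\ge w(f)+w(f')$.*

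**Proof.** Write $e=uv$, $f=u'v$ and $f'=uv'$. Then $Z_f$ is a prefix of $Z_e$, and $Z_{f'}$ is a suffix of $Z_e$. If the inequality fails, they share at least $k$ positions. The shared part is an overlap from $t_{u'}$ to $t_{v'}$, so $u'v'$ closes a 4-cycle. □

Order the edges by nondecreasing $w$, breaking ties arbitrarily. Let $F$ consist of the first edge at each vertex, and let $\varphi(z)$ be the weight of the first edge at $z$. The last edge of a cycle is first at neither end, so $F$ is a forest. With the induced order on the other edges, it is a plan.

**Lemma 3.2** *This plan has the following properties.*

*(a) The forest $F$ has at least $n/(\ell+2)$ leaves.*

*(b) If $1\le j\le\nu(z)$, then some vertex $y$ within distance $j-1$ of $z$ has $\varphi(y)\le\ell/j$. In particular, $\nu(z)\le\ell$.*

*(c) Let $\tau$ be the number of trees of $F$, and let $a_e,b_e$ be the counts added at an edge $e\notin F$. Then*

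$$\sum_z\log_2\frac{\nu(z)}{2^{\Delta-2}}=2\tau+\sum_{e\notin F}\log_2\frac{(a_e+b_e)^2}{4a_eb_e}.\tag{1}$$

**Proof.** (a) From a leaf, repeatedly follow the first edge of the current vertex, and stop after an edge that is first at both ends. The edges traversed come earlier and earlier in the order. If $e_1,e_2,e_3$ are consecutive, then $w(e_1)>w(e_2)$, since equality would contradict Lemma 3.1. So the walk has at most $\ell+2$ vertices.

These walks cover all vertices. Indeed, a non-leaf $z$ has a forest edge $zz'$ that is not its first edge. This edge is first at $z'$, and repeating the step from $z'$ eventually reaches a leaf.

(b) While the counts are computed, let $W(z)$ be the weight of the last edge processed at $z$, or $\varphi(z)$ if there is none. We claim that

$$W(z)\ge j\cdot\min\{\varphi(y):\operatorname{dist}(y,z)\le j-1\}\qquad\text{for }1\le j\le\nu(z).$$

This always holds for $j=1$. When $zz'$ is processed, Lemma 3.1 gives $w(zz')\ge W(z)+W(z')$. Any $j$ with $2\le j\le\nu(z)+\nu(z')$ is a sum of positive integers $j_1\le\nu(z)$ and $j_2\le\nu(z')$. The claims for $(z,j_1)$ and $(z',j_2)$ give the claim for $j$ at both ends. Since $W(z)\le\ell$, part (b) follows.

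(c) Processing $e$ multiplies $\prod_z\nu(z)$ by $(a_e+b_e)^2/(a_eb_e)$. There are $n\Delta/2-(n-\tau)$ such edges. □

**Theorem 3.3** *Under the assumptions of this section, $\ell\ge2^{\Delta-2}+1$. If the alphabet has $\sigma$ letters, then*

$$\ell\ge(2^{\Delta-2}+1)\log_\sigma n-O(\log\log n).$$

**Proof.** Put $A=2^{\Delta-2}$, and call $z$ *heavy* if $\nu(z)>A$. The right side of (1) is positive, so a heavy vertex exists. Lemma 3.2(b) gives the first assertion.

For the second, put $\mu=\ell/(A+1)$. We may assume $\mu\le\log_\sigma n$. The edges $e$ with a given string $Z_e$ lie in a complete bipartite subgraph, so they cover at most $2\Delta$ vertices. Hence only $O(\sigma^\mu)$ vertices have $\varphi\le\mu$. By Lemma 3.2(b), every heavy vertex is within distance $A$ of one of them. So there are $O(\sigma^\mu)$ heavy vertices, and they contribute $O(\sigma^\mu\log\ell)$ to the left side of (1).

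There is a constant $c=c(\Delta)>0$ with two properties. Each vertex with $\nu(z)<A$ contributes at most $-c$ to the left side. Each edge with $a_e\ne b_e$ and $a_e+b_e\le A$ contributes at least $c$ to the right side. All terms on the right are nonnegative, so there are only $O(\sigma^\mu\log\ell)$ such vertices and edges.

Thus all but $O(\sigma^\mu\log\ell)$ vertices finish with count $A$ and exactly double their count at each of their edges outside $F$. Such a vertex has $\Delta-2$ edges outside $F$, so it is not a leaf of $F$. Lemma 3.2(a) now gives $n=O(\sigma^\mu\ell\log\ell)$, and therefore $\mu\ge\log_\sigma n-O(\log\log n)$. □

## 4 Optimal lengths over a fixed alphabet

We use Haxell's theorem [H01]: if the vertices of a graph of maximum degree at most $d\ge1$ are partitioned into classes of size at least $2d$, then some independent set has one vertex in each class.

### 4.1 Graphs of large girth

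**Theorem 4.1** *For each $\Delta\ge2$ there is $g(\Delta)$ such that every $\Delta$-regular bipartite graph $G$ with $n$ vertices and girth at least $g(\Delta)$ satisfies*

$$L_\sigma(G)=(2^{\Delta-2}+1)\log_\sigma n+O(\sqrt{\log n}).$$

**Proof.** The lower bound is Theorem 3.3. For the upper bound, partition $E$ into perfect matchings $M_1,\dots,M_\Delta$. Say that two edges conflict if they have ends within distance $2\Delta$. Each edge has at most $d=d(\Delta)$ conflicts. Let $g(\Delta)=\max\{2d,2\Delta+1\}$.

Divide each cycle of $M_1\cup M_2$ into classes of between $2d$ and $4d$ consecutive edges. By Haxell's theorem, there is a conflict-free set $X$ with one edge in each class. The forest $F=(M_1\cup M_2)\setminus X$ consists of paths of bounded length. Order the other edges as $X,M_3,\dots,M_\Delta$.

After $X$ is processed, the ends of its edges have count 2 and all other vertices have count 1. For $S\subseteq\{3,\dots,\Delta\}$, let $z_S$ be the vertex reached from $z$ by following the matchings indexed by $S$ in decreasing order. The final count of $z$ is the sum of these intermediate counts over all $z_S$.

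By the girth condition, the $2^{\Delta-2}$ vertices $z_S$ are distinct and do not include both ends of an edge of $X$. As $X$ is conflict-free, they do not meet two different edges of $X$. Hence $\nu(z)\le2^{\Delta-2}+1$. The split graph of $G$ is $G$ together with isolated vertices, so Lemma 2.3 completes the proof. □

**Remark.** For large $\Delta$, excluding 4-cycles is not enough for this upper bound. Take many disjoint copies of the incidence graph of a projective plane of order $\Delta-1$, each with $N=2(\Delta^2-\Delta+1)$ vertices. Only $O(\sigma^\mu)$ vertices have $\varphi\le\mu$, so in some copy all vertices have $\varphi\ge\log_\sigma n-O(1)$. By (1), that copy has a count of at least $2^{\Delta-2+2/N}$. Lemma 3.2(b) then forces a leading constant at least this large, which exceeds $2^{\Delta-2}+1$ for large $\Delta$.

### 4.2 Digraphs of maximum degree 3

Here no girth condition is needed. A node may have both entering and leaving arcs, so we must also control the counts at vertices of degree 1 and 2 in the split graph.

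**Lemma 4.2** *Every bipartite graph $G$ of maximum degree at most 3 has a plan with $\nu(z)\le\deg z$ for all $z$, and with tree sizes bounded by an absolute constant.*

**Proof.** It suffices to obtain $\nu(z)\le\max\{2,\deg z\}$. Afterwards we add all pendant edges to the forest. This creates no cycle, increases no count, and multiplies tree sizes by at most 4.

Every simple cubic bipartite graph has a 2-factor whose cycles have length at least 6 [KLS08]. Apply this to a cubic bipartite supergraph of $G$. We obtain a matching $M$ of $G$ such that the components of $G-M$ are paths and cycles of length at least 6.

The ends of an edge of $M$ are *partners*. A vertex is *special* if it has a partner of degree at most 2 in $G$. That partner is an end of a path of $G-M$, possibly a one-vertex path.

• *Step 1: blocks and directions.* A component of $G-M$ is *large* if it has at least 42 vertices, and *small* otherwise. Divide each large component, without its two ends if it is a path, into *blocks* of 40 to 79 consecutive vertices. Each small cycle is also a block.

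We direct all paths and cycles. A vertex is *forbidden* if its partner is the last vertex of a large path. We can choose the directions so that a block with $s$ special vertices has at most $\lceil s/2\rceil$ forbidden ones.

To see this, form a multigraph on the blocks and one extra node. Each large path gives an edge joining the blocks that contain the partners of its two ends. The extra node is used when there is no such block. Orient this multigraph so that in-degrees and out-degrees differ by at most one, and direct the paths accordingly.

• *Step 2: cuts.* Every edge of a small cycle is *eligible*. In a block of a large component, an edge of $G-M$ inside the block is eligible if it has no special end, or if its head is special and not forbidden.

Each block has at least 6 eligible edges. This is clear for small cycles. In other blocks, if $s\le13$, at least $39-26$ edges have no special end. If $s\ge14$, at least 7 special vertices are not forbidden, and at least 6 of them are heads of edges inside the block.

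Two eligible edges conflict if the partner of the tail of one is an end of the other. Each has at most 3 conflicts. By Haxell's theorem, we can select one eligible edge in each block, called a *cut*, so that the partner of the tail of a cut is never an end of a cut.

• *Step 3: the forest.* Delete $M$ and the cuts from $G$. What remains consists of paths of bounded length, called *pieces*. For each cut with tail $x$ and head $y$, *restore* an edge of $M$ by the following rules.

1. If $y$ is special, or its partner is an end of a cut, restore the edge of $M$ at $y$.
2. Otherwise, if $x$ is special, restore the edge of $M$ at $x$.

By eligibility, rule 2 is used only on small cycles. Each cut meets at most one restored edge. Let $F$ consist of the pieces and the restored edges. Restored edges join ends of pieces, so $F$ has maximum degree at most 2.

First set aside the pieces from small cycles, with their restored edges. A piece of a large component then meets a restored edge only at its first vertex, and no restored edge has both ends on small paths. So every remaining component is a path made of at most three pieces.

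A piece from a small cycle contains at most one end of a restored edge. Putting these pieces back therefore gives paths made of at most five pieces.

• *Step 4: the order.* Each nontrivial component of $G-E(F)$ is either a single edge of $M$, or a cut together with the unrestored edges of $M$ at its ends. Single edges give count 2. Note that an end of a cut has degree 3 whenever it has a partner.

If no edge was restored at a cut, process the cut first. Count 3 then occurs only at the ends of the adjacent edges of $M$. All these ends have degree 3, because neither end of the cut is special.

If an edge was restored at a cut, process the cut last. Count 3 can then occur only at the two ends of the cut, and only when both have partners. □

**Theorem 4.3** *Every loopless digraph $D$ with $n$ nodes and maximum degree at most 3 is realized over $\sigma$ letters by strings of length at most*

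$$3\log_\sigma n+O(\sqrt{\log n}),$$

*none a substring of another. For every $n\ge14$, some such digraph, bipartite and without 2-cycles, has $L_\sigma(D)\ge3\log_\sigma n-O(\log\log n)$.*

**Proof.** Lemma 4.2, applied to the split graph, gives $\nu(i^-)+\nu(i^+)\le3$. Now apply Lemma 2.3.

For the lower bound, let $U$ and $V$ be copies of $\mathbb Z_{\lfloor n/2\rfloor}$, and join $u\in U$ to $u,u+1,u+3\in V$. This graph is cubic and has no 4-cycle, so Theorem 3.3 applies. Add an isolated node if $n$ is odd. □

## 5 Readability of graphs of large degree

For readability every letter has the same cost, so labels along a long path are no longer cheap. We start from stars instead, with one letter per star. A leaf of a star then has a label of length 1 and $\Delta-1$ edges left, so repeated doubling gives $2^{\Delta-1}$.

The centre of a large star has used many edges and can afford to skip rounds. We gain another factor of 2 by passing this saving to the leaves. The device is counter-current exchange, by which two finely divided bodies can nearly swap temperatures through pairwise contacts (see [MP17]).

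Consider $h^2$ *types*, divided into groups $0,\dots,h-1$ of size $h$. A *round* consists of a set of *active* types and an involution $\pi$ on that set. Each type $a$ starts with value $x_a=1$. A round simultaneously replaces $x_a$ by $x_a+x_{\pi(a)}$ for all active $a$.

**Lemma 5.1** *Let $h\ge4$ be a power of 2. There is a sequence of $R\ge h$ rounds after which every value is at most $(\frac12+O(h^{-1/2}))2^R$. In this sequence, the types of group 0 are inactive in exactly $h-3$ rounds, and all other types are always active.*

**Proof.** Divide all values by 2 after each round. An inactive value is then halved, a fixed point of $\pi$ keeps its value, and two transposed types both receive their average. No value ever exceeds 1.

Treat the groups $1,\dots,h-3$ in turn. First use a round in which group 0 is inactive and all other types are fixed. Then, for $(i,j)\in\{1,\dots,h\}^2$ in lexicographic order, use a round that averages the $i$-th type of group 0 with the $j$-th type of the current group and fixes the rest. The resulting common value satisfies

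$$y(i,j)=\tfrac12\big(y(i-1,j)+y(i,j-1)\big),\qquad y(i,0)\le\tfrac12,\qquad y(0,j)\le1.$$

Start a walk at $(h,j)$ that decreases a uniformly chosen coordinate at each step. Its first coordinate vanishes first only if that coordinate is chosen at least $h$ times in $h+j-1$ trials. By Chebyshev's inequality,

$$y(h,j)\le\tfrac12+\min\Big\{1,\ \frac{2h}{(h-j+1)^2}\Big\}.$$

So the treated group ends with average at most $\frac12+O(h^{-1/2})$. Only three groups are untreated, so the average over all types obeys a bound of the same form.

Finally, identify the types with the vertices of a hypercube and average along each coordinate in turn. This makes all values equal. □

**Theorem 5.2** *As $\Delta\to\infty$, every bipartite graph $G$ of maximum degree at most $\Delta$ satisfies*

$$r(G)\le(\tfrac14+o(1))\,2^\Delta,$$

*uniformly in the number of vertices. If $G$ is $\Delta$-regular, $\Delta\ge2$, and $G$ has no 4-cycle, then $r(G)>\frac14\,2^\Delta$.*

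**Proof.** The lower bound is Theorem 3.3. For the upper bound we may assume that $G$ is $\Delta$-regular, since it is an induced subgraph of such a bipartite graph.

Fix $h$, take the rounds of Lemma 5.1, and put $T=R+1$. Let $\Delta\to\infty$ with $h$ fixed. We find a spanning subgraph $H$ of minimum degree at least $T$ that has short labels.

• *Step 1: types and girth.* Call the $h^2$ types above *ordinary*. Add a *spare* type $(\rho,a)$ for each round $\rho$ and each ordinary type $a$. Choose constants $p,q>0$ with

$$h^2p+Rh^2q=1,\qquad TRh^2q<hp.$$

Give each vertex an independent random type, with probability $p$ for each ordinary type and $q$ for each spare type. Keep each edge independently with probability $d/\Delta$, where $d=\Delta^{1/20}$.

For each cycle of length at most 10, consider the bad event that it is kept. At most $\Delta^{j-1}$ cycles of length $j$ pass through a given vertex. So the events for cycles through that vertex have total probability $O(\Delta^{-1/2})$.

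For each vertex, consider the bad event that its number of kept neighbours of some type differs from the mean by more than $d^{2/3}$. By Chernoff's bound, this has probability $\exp(-\Omega(d^{1/3}))$.

Any bad event shares variables only with $O(\Delta^2)$ vertex events and with events for cycles through one of at most 10 vertices. These probabilities, including its own, sum to $o(1)$. By the asymmetric local lemma [AS16], all bad events can be avoided when every such sum is at most $1/4$.

We obtain a spanning subgraph $G'$ of girth greater than 10. In it, each vertex has $(p+o(1))d$ neighbours of each ordinary type and $(q+o(1))d$ of each spare type. These estimates survive the removal of $R$ edges at each vertex.

• *Step 2: matchings.* For each round $\rho$ and each active type $a$, let $X$ be the vertices of $U$ of type $a$. Let $Y$ be the vertices of $V$ of type $\pi(a)$, and let $S$ be the vertices of type $(\rho,a)$. We use only edges of $G'$ not chosen before.

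A vertex of $X$ has $(p+q+o(1))d$ neighbours in $Y\cup S$, while any vertex has at most $(p+o(1))d$ neighbours in $X$. By Hall's theorem, $X$ can be matched into $Y\cup S$. Likewise, $Y$ can be matched into $X\cup S$. By the Mendelsohn–Dulmage theorem [MD58], the union of these two matchings contains a matching that covers $X\cup Y$. Choose it.

Thus each ordinary vertex gets one edge in every round in which its type is active. Each spare vertex gets at most one edge in all.

• *Step 3: stars.* We now find a factor of large stars (compare [AW10]). Call the vertices of group 0 and the spare vertices *centres*. Give the former demand $h-2$ and the latter demand $T$. Spread each demand evenly over the non-centres adjacent by unused edges of $G'$. A non-centre receives at most

$$\frac{(h-2)hp+TRh^2q}{(h-1)hp}+o(1)<1.$$

By Hall's theorem, the centres can be given disjoint sets of neighbours that meet their demands. Attach each remaining non-centre to any centre adjacent by an unused edge of $G'$. This gives a spanning star forest.

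Let $H$ consist of the stars and the matchings. Every degree in $H$ is at least $T$. In particular, a vertex of group 0 has degree at least $(h-2)+R-(h-3)=T$.

• *Step 4: labels.* Label all vertices of each star with one letter, private to that star. Then merge the matching edges round by round, without separators. To apply Lemma 2.1, we must check that each junction is new.

A label in $U$ always ends with the letter of its own star, and a label in $V$ always begins with it. When $uv$ is merged, let $u'$ be the vertex last merged with $u$, or $u$ itself if there is none. Define $v'$ similarly. The junction consists of the star letters of $v'$ and $u'$.

Walk from the centre of the star of $v'$ through $v',v,u,u'$ to the centre of the star of $u'$, omitting stationary steps. This walk does not backtrack and has at most 5 edges. As the girth exceeds 10, it is the only such walk between the two centres, and $uv$ is the last edge on it to be merged.

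So the junction determines $uv$. Every two-letter substring of a current label is the junction of an earlier merge. Hence the junction of $uv$ is new.

By induction over the rounds, an ordinary vertex of type $a$ has a label of length at most $x_a$. Indeed, it is merged either with a vertex of type $\pi(a)$ or with a spare vertex whose label has length 1. A spare vertex takes part in at most one merge. So $H$ has a labelling of length at most $(\frac12+O(h^{-1/2}))2^R$.

• *Step 5: the remaining edges.* By König's theorem, $E(G)\setminus E(H)$ splits into $\Delta-T$ matchings. Merging one matching, with separators, at most doubles the quantity "maximum length plus one". Therefore

$$r(G)\le\Big(\big(\tfrac12+O(h^{-1/2})\big)2^R+1\Big)2^{\Delta-R-1}=\big(\tfrac14+O(h^{-1/2})\big)2^\Delta .$$

Since $h$ can be arbitrarily large, the theorem follows. □

## 6 Conclusions and future research

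Over the DNA alphabet, the digraphs used in [FSW02] need fragments of length $(3+o(1))\log_4 n$ in the worst case. This length is achieved without Steiner nodes, that is, with no fragment contained in another.

For fixed $\Delta\ge4$ we have determined the leading constant only for regular bipartite graphs of large girth. The remark after Theorem 4.1 shows that, for large $\Delta$, short cycles can increase it. Its worst-case value remains open, as does the order of the error term in Theorem 5.2. We have also not treated reverse complements, which force the overlap graph to be skew-symmetric.
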